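# Choice Functions on Generalized Matroids and the Limits of Stable Matching with Lower Quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

Yokoi studied stable matchings with lower quotas in which each agent has a total order on its partners and a generalized matroid of feasible sets. She proved that existence can be decided in polynomial time and that the stable matchings, if any, form a lattice. We determine how far these results extend when the total orders are replaced by persistent and size-monotone choice functions, defined on the menus from which the lower quotas can be met. The answer depends on a configuration inside a single agent, which we call an $r$-fork.

If no agent has a 2-fork, both results remain true with oracle access to the choice functions. On the other hand, every choice function with a 2-fork destroys the lattice in some instance. Moreover, deciding existence needs exponentially many oracle calls, even if only one agent may have 2-forks and no agent has a 3-fork. For explicitly listed choice functions, the threshold is one step higher. The problem is polynomially solvable if no agent has a 3-fork. It is NP-complete for every fixed choice function with a 3-fork, used on both sides together with ordinary agents of capacity one.

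## 1 Introduction

The college admission model of Gale and Shapley [12] has been extended both in the preferences and in the constraints of the agents. One hopes that such an extension keeps the following properties.

(a) In polynomial time, one can find a stable matching or see that there is none.

(b) The stable matchings, if any, form a distributive lattice.

(c) Each agent has the same number of partners in all stable matchings.

For preferences, the standard sufficient condition is that each agent has a persistent (substitutable) and size-monotone choice function. This is due to Alkan and Gale [1] and Fleiner [10], and it covers M$^\natural$-concave valuations [6, 19]. Without size-monotonicity, every finite lattice can occur [7]. These models assume that an agent can choose from every menu, and hence exclude lower quotas.

For constraints, Huang [16] introduced upper and lower quotas on classes of applicants. He proved a dichotomy in terms of the inclusion posets of the classes: laminar classes are tractable, and the other patterns are NP-complete. Further hardness results are known for overlapping types [5] and for colleges that may be closed [2, 3]. Fleiner and Kamiyama [11] solved the laminar case with lower quotas on both sides. Yokoi [22] then treated arbitrary generalized matroids (g-matroids), by enlarging each of them to a matroid called its lower extension. These positive results assume that an agent ranks its individual partners by one total order.

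In this paper, we combine the two settings. Each agent has a g-matroid and a persistent, size-monotone choice function on the menus that contain a feasible set. Property (c) always holds in this model, but (a) and (b) can fail.

To describe the failure, consider a menu $W$ that is $\delta\geq 1$ elements short of the lower quotas. Two ways of supplying the missing elements can lead to different decisions on at most $2\delta$ members of $W$. An *$r$-fork* consists of $r$ ways that pairwise attain this bound.

**The Threshold at 2-Forks** If no agent has a 2-fork, then (b) holds, and (a) holds with oracle access (Theorems 4.4 and 4.7). This includes the g-matroid model of [22], the binary case of [1], and M$^\natural$-concave valuations without ties whose domains need not contain the empty set. The lower extension cannot be used here, because such a choice function may have no persistent and size-monotone extension to all menus (Example 3.7).

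Every choice function with a 2-fork violates (b) in some instance (Theorem 5.3). We also prove an unconditional lower bound of $2^{\Omega(|E|)}$ oracle calls for randomized algorithms, where $E$ is the edge set (Theorem 5.6). It holds for two agents joined by parallel edges, with known lower quotas on three disjoint classes. One agent has no 2-fork, and the other has no 3-fork.

**The Threshold at 3-Forks** Suppose that the choice functions are listed as tables, as is possible when the degrees are bounded. Then (a) holds if no agent has a 3-fork (Theorem 4.9). In contrast, any fixed choice function with a 3-fork makes the problem NP-complete when it is used on both sides together with agents of capacity one (Theorem 5.4). This classifies all finite sets of agent types in our model that include the capacity-one agents of degree at most three.

Several of our tools are borrowed. The fixed-point description of stable matchings follows Fleiner [10]. The use of nonexpansive maps, medians and 2SAT comes from the theory of stable networks of Subramanian [21] and Feder [8], and linear programs for such networks appear in [9]. The gates in that theory are defined on all inputs, whereas our results concern the inputs that lower quotas remove. Linear programming solutions of maximal support are a known device in constraint satisfaction [4], and hiding a set from an oracle is a classical technique [17]. We do not treat the polyhedral model of [22], and we do not improve its running time for total orders.

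Section 2 collects facts on g-matroids. Section 3 introduces choice functions and forks. Section 4 gives the structural results and the algorithms, and Section 5 gives the lower bounds.

## 2 Generalized Matroids and Completions

We write $X+e$ for $X\cup\{e\}$ and $X-e$ for $X\setminus\{e\}$. Let $d(X,Y)=|X\triangle Y|$. A set $Y$ is *between* $Z$ and $Z'$ if $Z\cap Z'\subseteq Y\subseteq Z\cup Z'$, or equivalently if $d(Z,Y)+d(Y,Z')=d(Z,Z')$. The *median* of three sets consists of the elements in at least two of them. It is the only set that is between every two of the three.

A nonempty family $\mathcal J$ of subsets of a finite set $S$ is a *g-matroid* if the following hold for all $X,Y\in\mathcal J$ and $e\in Y\setminus X$.

(J1) $\mathcal J$ contains $X+e$, or $X+e-e'$ for some $e'\in X\setminus Y$.

(J2) $\mathcal J$ contains $Y-e$, or $Y-e+e'$ for some $e'\in X\setminus Y$.

Satisfiable upper and lower quotas on a laminar family define a g-matroid [22, Proposition A.8].

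**Proposition 2.1** (Yokoi [22, Lemma 2.7 and Corollary 3.4])**.** The subsets of the members of a g-matroid $\mathcal J$ are the independent sets of a matroid. Given a membership oracle and one member of $\mathcal J$, independence can be tested in $O(|S|^2)$ time. ■

We call subsets of $S$ *menus*. A menu is *admissible* if it includes a member of $\mathcal J$. A *completion* of a menu $W$ is a minimal set $F\subseteq S\setminus W$ such that $W\cup F$ is admissible. Let $\delta(W)$ be the least size of a completion, and put

$$N(W)=\{\,a\in S\setminus W\mid \delta(W+a)=\delta(W)-1\,\}.$$

**Lemma 2.2.** All completions of $W$ have size $\delta(W)$. If $W$ is inadmissible, then every admissible menu meets $N(W)$. Given a membership oracle and one member of $\mathcal J$, one can compute in polynomial time the set $N(W)$ and a completion containing any prescribed element of $N(W)$.

*Proof.* Complementation interchanges (J1) and (J2), so the complements of the members of $\mathcal J$ form a g-matroid. Apply Proposition 2.1 to it. A menu is admissible if and only if its complement is independent, that is, if and only if the menu spans the dual matroid. In this dual matroid, the completions of $W$ are the bases of the contraction by $W$, and $N(W)$ is the complement of the span of $W$. This gives the first two claims.

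Admissibility can be tested in polynomial time, so a completion is found by deleting elements greedily from $S\setminus W$. This yields $\delta$ and $N$. For $a\in N(W)$, adding $a$ to a completion of $W+a$ gives a completion of $W$. □

## 3 Choice Functions on Generalized Matroids

### 3.1 Profiles and Tight Pairs

A *profile* is a triple $(S,\mathcal J,C)$, where $\mathcal J$ is a g-matroid on $S$ and $C$ assigns to each admissible menu $Z$ a set $C(Z)\in\mathcal J$ with $C(Z)\subseteq Z$. For admissible menus $Z\subseteq Z'$, we require the following.

- *Persistence*: $C(Z')\cap Z\subseteq C(Z)$.
- *Size-monotonicity*: $|C(Z)|\leq|C(Z')|$.

Adding elements one at a time, we see that both conditions hold if, for every admissible $Z$ and $e\notin Z$,

$$C(Z+e)\ \text{ is }\ C(Z),\ \ C(Z)+e,\ \text{ or }\ C(Z)+e-e'\ \text{ for some } e'\in C(Z).\tag{1}$$

We write $R(Z)=Z\setminus C(Z)$ for the set of rejected elements. Persistence means that $R$ is monotone.

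**Lemma 3.1.** Let $Z$ and $Z'$ be admissible.

(i) If $C(Z)\subseteq Y\subseteq Z$, then $C(Y)=C(Z)$.

(ii) $|R(Z)\setminus R(Z')|\leq|Z\setminus Z'|$. In particular, $d(R(Z),R(Z'))\leq d(Z,Z')$.

*Proof.* (i): The menu $Y$ is admissible, and we have $C(Z)\subseteq C(Y)$ and $|C(Y)|\leq|C(Z)|$.

(ii): The set $R(Z\cup Z')$ includes $R(Z)\cup R(Z')$. By size-monotonicity, it has at most $|R(Z')|+|Z\setminus Z'|$ elements. □

Two admissible menus $Z,Z'$ are called *tight* if $d(R(Z),R(Z'))=d(Z,Z')$. In this case, the first inequality of (ii) is an equality in both directions, and hence $|C(Z)|=|C(Z')|$.

**Lemma 3.2.** Let $Z,Z'$ be tight.

(i) $R(Z\cup Z')=R(Z)\cup R(Z')$. If $Z\cap Z'$ is admissible, then $R(Z\cap Z')=R(Z)\cap R(Z')$.

(ii) If $Y$ is admissible and between $Z$ and $Z'$, then $Y$ is tight with both, and $R(Y)$ is between $R(Z)$ and $R(Z')$.

*Proof.* (i): Monotonicity gives one inclusion in each identity. Equality follows from

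$$|R(Z\cup Z')|\leq|R(Z')|+|Z\setminus Z'|=|R(Z)\cup R(Z')|,$$
$$|R(Z\cap Z')|\geq|R(Z)|-|Z\setminus Z'|=|R(Z)\cap R(Z')|.$$

(ii): Equality must hold throughout

$$d(R(Z),R(Z'))\leq d(R(Z),R(Y))+d(R(Y),R(Z'))\leq d(Z,Y)+d(Y,Z')=d(Z,Z').\qquad\square$$

### 3.2 Forks

If $F$ is a completion of $W$, its minimality implies $F\subseteq C(W\cup F)$. Thus $R(W\cup F)\subseteq W$.

**Definition 3.3.** An *$r$-fork* is an inadmissible menu $W$ with completions $F_1,\dots,F_r$ such that

$$d\bigl(R(W\cup F_i),R(W\cup F_j)\bigr)=2\delta(W)\qquad(i\neq j).\qquad\blacksquare$$

By Lemma 3.1(ii), this condition says that the sets $F_i$ are pairwise disjoint and the menus $W\cup F_i$ are pairwise tight.

**Lemma 3.4.** (i) If two tight menus have an inadmissible intersection, then there is a 2-fork with $\delta(W)=1$.

(ii) If there is no 3-fork, then the median $M$ of any pairwise tight menus $Z_1,Z_2,Z_3$ is admissible, and $R(M)$ is the median of $R(Z_1),R(Z_2),R(Z_3)$.

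*Proof.* (i): Let $Z,Z'$ be such menus. Take a completion $F\subseteq Z\setminus Z'$ of $Z\cap Z'$ and an element $a\in F$. Then $W:=(Z\cap Z')\cup(F-a)$ satisfies $\delta(W)=1$. By Lemma 2.2, $W+a'$ is admissible for some $a'\in Z'$, and $a'\neq a$.

The menu $W+a$ is between $Z$ and $Z'$, and $W+a'$ is between $W+a$ and $Z'$. Applying Lemma 3.2(ii) twice, we see that $W+a$ and $W+a'$ are tight.

(ii): Suppose that $M$ is inadmissible, and take completions $F_i\subseteq Z_i\setminus M$. They are pairwise disjoint. For $i\neq j$, the menu $M\cup F_i$ is between $Z_i$ and $Z_j$, and $M\cup F_j$ is between $M\cup F_i$ and $Z_j$. Hence $M\cup F_i$ and $M\cup F_j$ are tight, and we have a 3-fork, a contradiction.

Thus $M$ is admissible. By Lemma 3.2(ii), $R(M)$ is between every two of the sets $R(Z_i)$. □

The next lemma takes the place of the lower extension. It compares an arbitrary menu with an admissible one.

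**Lemma 3.5.** Suppose that there is no 2-fork. For any menu $W$, any completion $F$ of $W$, and any admissible menu $Z$,

$$d\bigl(R(W\cup F),R(Z)\bigr)\leq d(W,Z)-|F\cap Z|.$$

*Proof.* We use induction on $|F\setminus Z|$. If $F\subseteq Z$, then the right-hand side is $d(W\cup F,Z)$, and Lemma 3.1(ii) applies.

Otherwise, take $a\in F\setminus Z$. The menu $V:=W\cup(F-a)$ has $\delta(V)=1$, so $V+a'$ is admissible for some $a'\in Z\setminus V$. Then $F':=F-a+a'$ is a completion of $W$ with $|F'\cap Z|=|F\cap Z|+1$. Since $V,\{a\},\{a'\}$ is not a 2-fork, we have $d(R(W\cup F),R(W\cup F'))\leq1$. The induction hypothesis for $F'$ and the triangle inequality give the claim. □

### 3.3 Examples

**Example 3.6.** Let $v:\mathcal J\to\mathbf R$ be injective, and put $v=-\infty$ outside $\mathcal J$. Suppose that $v$ is M$^\natural$-concave [18]. This means that, for $X,Y\in\mathcal J$ and $e\in X\setminus Y$, there is $D\subseteq Y\setminus X$ with $|D|\leq1$ and

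$$v(X)+v(Y)\leq v((X-e)\cup D)+v((Y+e)\setminus D).\tag{2}$$

Let $C(Z)$ maximize $v$ over the subsets of $Z$. We show that this gives a profile without 2-forks.

Let $X=C(Z+e)$ and $Y=C(Z)$, where $e\notin Z$. If $e\notin X$, then $X=Y$. Otherwise, the two sets on the right of (2) lie in $Z$ and $Z+e$, respectively. The uniqueness of maximizers gives $X=(Y+e)\setminus D$, and so (1) holds.

Next, let $\{a\},\{a'\}$ be distinct completions of $W$, and apply (2) to $X=C(W+a)$, $Y=C(W+a')$, and $e=a$. As $W$ is inadmissible, we must have $D=\{a'\}$. Uniqueness gives $X-a+a'=Y$, and hence $R(W+a)=R(W+a')$. By Lemma 3.4(i), there is no 2-fork.

An ordered g-matroid of [22] with $e_1\succ e_2\succ\cdots$ is the case $v(X)=\sum_{e_l\in X}2^{-l}$, since linear functions on g-matroids are M$^\natural$-concave [18]. Here $C(X)=X$ for all $X\in\mathcal J$. By (J1), $C(X+e)=X$ holds exactly when $X$ dominates $e$ in the sense of [22]. ■

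**Example 3.7.** An institute must hire at least two of six senior applicants $a_i,a_i'$ $(i=1,2,3)$. There are also junior applicants $b_1,b_2,b_3$. It hires all seniors on the menu. It hires $b_i$, if available, exactly when the seniors on the menu are $a_i$ and $a_i'$ and no others.

Condition (1) holds. If $\delta(W)=1$, then $W$ has just one senior, and the completion affects the decision on at most one junior. By Lemma 3.4(i), there is no 2-fork.

However, $C$ has no persistent and size-monotone extension to all menus. For $B=\{b_1,b_2,b_3\}$, persistence forces the extension to choose every $b_i$ from $B$, whereas $|C(B+a_1+a_2)|=2$. ■

**Example 3.8.** An institute has two positions and must hire at least one of the seniors $a_1,\dots,a_r$. The juniors are $b_1,\dots,b_r$. If two or more seniors are available, it hires the two with the smallest indices. If $a_i$ is the only one, it hires $a_i$, together with $b_i$ if available.

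The quotas are laminar and (1) holds. The menu $\{b_1,\dots,b_r\}$ and the completions $\{a_i\}$ form an $r$-fork. There is no $(r+1)$-fork, since no menu has $r+1$ completions. ■

## 4 Stable Matchings on Profiles

### 4.1 Model Formulation

An *instance* consists of a bipartite graph $(I,J;E)$, possibly with parallel edges, and a profile $(E_k,\mathcal J_k,C_k)$ for each agent $k\in I\cup J$. Here $E_k$ is the set of edges at $k$. For $X\subseteq E$, we write $X_k=X\cap E_k$. When $X_k\in\mathcal J_k$, we say that $k$ *dominates* $e\in E_k\setminus X$ if $C_k(X_k+e)=X_k$.

**Definition 4.1.** A set $X\subseteq E$ is a *stable matching* if it has the following properties.

1. $X_k\in\mathcal J_k$ and $C_k(X_k)=X_k$ for every agent $k$.
2. Every edge outside $X$ is dominated by one of its ends. ■

By Example 3.6, this agrees with [22, Definition 4.1] for ordered g-matroids.

### 4.2 Characterization through Menus

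A *system* $Z$ consists of a menu $Z_k\subseteq E_k$ for each agent. We regard it as a subset of $H=\{(k,e)\mid e\in E_k\}$, and call it admissible if all its menus are. For an admissible system $Z$, define the system $T(Z)$ by

$$e\in T(Z)_k\iff e\notin R_{k'}(Z_{k'}),$$

where $k'$ is the other end of $e$. Then

$$d(T(Z),T(Z'))=\sum_{k}d\bigl(R_k(Z_k),R_k(Z'_k)\bigr).\tag{3}$$

A *fixed point* is an admissible system with $T(Z)=Z$. Write $Z\preceq Z'$ if $Z_i\subseteq Z_i'$ for all $i\in I$ and $Z_j\supseteq Z'_j$ for all $j\in J$. Since each $R_k$ is monotone, $T$ preserves this order.

**Lemma 4.2.** A set $X\subseteq E$ is a stable matching if and only if, for some fixed point $Z$, it is the set of edges lying in the menus of both their ends. In this case, $X_k=C_k(Z_k)$ for all $k$.

*Proof.* Suppose that $X$ arises from a fixed point $Z$. An edge of $Z_k$ is in the menu of its other end exactly when it is not in $R_k(Z_k)$. Hence $X_k=C_k(Z_k)$. Each edge outside $X$ lies in $R_k(Z_k)$ for one of its ends $k$. Thus $X$ is stable by Lemma 3.1(i).

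Conversely, let $X$ be stable. Assign each edge outside $X$ to one end that dominates it. Let $D_k$ be the set assigned to $k$, and put $Z_k=X_k\cup D_k$. Persistence gives $C_k(Z_k)\subseteq X_k$, and Lemma 3.1(i) gives $C_k(Z_k)=C_k(X_k)=X_k$. Therefore $R_k(Z_k)=D_k$, and $Z$ is the required fixed point. □

### 4.3 Structure of Stable Matchings

**Proposition 4.3.** For any two fixed points $Z,Z'$ and any agent $k$, the menus $Z_k,Z_k'$ are tight. Consequently, $|X_k|$ is the same for all stable matchings $X$.

*Proof.* The left-hand side of (3) equals $\sum_k d(Z_k,Z_k')$. Hence Lemma 3.1(ii) holds with equality for every agent. □

For stable matchings $X,Y$, define

$$X\vee Y=\bigcup_{i\in I}C_i(X_i\cup Y_i),\qquad X\wedge Y=\bigcup_{j\in J}C_j(X_j\cup Y_j).$$

**Theorem 4.4.** If no agent has a 2-fork and a stable matching exists, then the stable matchings form a distributive lattice under $\vee$ and $\wedge$.

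*Proof.* Let $Z,Z'$ be fixed points, giving stable matchings $X,Y$. By Proposition 4.3 and Lemma 3.4(i), every $Z_k\cap Z_k'$ is admissible. By Lemma 3.2(i), the join and the meet of $Z,Z'$ in the order $\preceq$ are again fixed points. Thus the fixed points form a distributive lattice.

Persistence gives $C_k(Z_k\cup Z_k')\subseteq X_k\cup Y_k$, and so $C_k(Z_k\cup Z_k')=C_k(X_k\cup Y_k)$ by Lemma 3.1(i). Hence the surjection of Lemma 4.2 sends joins to $\vee$ and meets to $\wedge$. A homomorphic image of a distributive lattice is a distributive lattice. □

### 4.4 Algorithm for Instances without 2-Forks

In this subsection, no agent has a 2-fork. As in [22], each $\mathcal J_k$ is given by a membership oracle and one member. In addition, a *choice oracle* returns $C_k(Z)$ for any admissible menu $Z$.

For a system $W$ and a vector $z\in\mathbf R^H$, put

$$d(W,z)=\sum_{h\in W}(1-z(h))+\sum_{h\notin W}z(h).$$

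This is affine in $z$, and it equals $d(W,Z)$ at the characteristic vector of $Z$. Let $K$ be the set of vectors $z\in[0,1]^H$ satisfying

$$\sum_{e\in N(W_k)}z(k,e)\geq1\tag{4}$$

for every agent $k$ and inadmissible menu $W_k$, and

$$d(T(W\cup F),z)+\sum_{h\in F}z(h)\leq d(W,z)\tag{5}$$

for all systems $W,F$ such that each $F_k$ is a completion of $W_k$.

**Lemma 4.5.** The characteristic vector of every fixed point $Z$ lies in $K$.

*Proof.* Lemma 2.2 gives (4). For (5), sum Lemma 3.5 over all agents, and use (3) and $T(Z)=Z$. □

The following procedure takes a rational vector $c\in\mathbf R^H$.

**Algorithm: ROUND**

**Step 1.** If $c\notin[0,1]^H$, return a violated bound. Otherwise, let $W_i=\{e\mid c(i,e)\geq1/2\}$ for $i\in I$ and $W_j=\{e\mid c(j,e)>1/2\}$ for $j\in J$.

**Step 2.** For each $k$ with $W_k$ admissible, let $F_k=\emptyset$. For each other $k$, return (4) if $c$ violates it. If it does not, choose a completion $F_k$ containing some $e\in N(W_k)$ with $c(k,e)>0$.

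**Step 3.** Let $W'=T(W\cup F)$. If $c$ violates (5), return this inequality. Otherwise, return $W$ if $W'=W$, and go to Step 2 with $W:=W'$ if not.

**Lemma 4.6.** In polynomial time, ROUND returns either a fixed point or a defining inequality of $K$ violated by $c$.

*Proof.* Call a system *nearest* if it minimizes $d(\,\cdot\,,c)$. The initial $W$ is the greatest nearest system in the order $\preceq$.

Suppose that $W$ is nearest and that (5) holds in Step 3. Then

$$d(W',c)+\sum_{h\in F}c(h)\leq d(W,c)\leq d(W',c).$$

Hence $W'$ is nearest and $c$ vanishes on $F$. By the choice in Step 2, $W$ is admissible and $W'=T(W)$. In particular, a returned system is a fixed point.

The second system is nearest, so it is below the first. As $T$ preserves $\preceq$, the successive systems form a decreasing chain. Thus there are at most $|H|+1$ iterations, and each takes polynomial time by Lemma 2.2. □

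**Theorem 4.7.** If no agent has a 2-fork, then with the above oracles one can find a stable matching, or decide that none exists, in polynomial time.

*Proof.* We use the following form of the ellipsoid method [14, Theorem 6.4.1]. Suppose that a polyhedron is defined by inequalities of polynomially bounded encoding length and is given by a separation oracle. Then one can find a point in it, or decide that it is empty, in oracle-polynomial time.

The inequalities of $K$ have integer coefficients and constant terms of absolute value $O(|H|)$. Run the method for $K$, and answer each separation query by ROUND. If ROUND ever returns a fixed point, stop and output its stable matching.

Otherwise, all queries receive valid answers. If the method declares $K$ empty, there is no stable matching by Lemmas 4.2 and 4.5. If it returns $c\in K$, then ROUND applied to $c$ must return a fixed point. □

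### 4.5 Algorithm for Instances without 3-Forks

We now allow 2-forks but no 3-forks, and assume that each $C_k$ is given by a table of all its values. Consider the linear program that asks for a probability distribution $\lambda_k$ on the admissible menus of each agent such that

$$\Pr_{Z\sim\lambda_k}[e\in Z]+\Pr_{Z\sim\lambda_{k'}}[e\in R_{k'}(Z)]=1\qquad((k,e)\in H),\tag{6}$$

where $k'$ is the other end of $e$. Every fixed point gives a solution consisting of point masses.

If (6) is feasible, we maximize each variable separately and average the results. This gives, in polynomial time, a solution $\lambda$ whose support includes the support of every solution. Let $\Lambda_k$ be the support of $\lambda_k$.

**Lemma 4.8.** The members of $\Lambda_k$ are pairwise tight, and $\Lambda_k$ is closed under medians.

*Proof.* For each $k$, draw $Z_k,Z_k'$ independently from $\lambda_k$. An event of probability $p$ has different outcomes in the two draws with probability $2p(1-p)$. This value is unchanged when $p$ is replaced by $1-p$. Hence (6) gives

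$$\sum_k\mathbf E\,d(Z_k,Z_k')=\sum_k\mathbf E\,d\bigl(R_k(Z_k),R_k(Z_k')\bigr).$$

By Lemma 3.1(ii), every pair of positive probability is tight.

Let $\lambda_k'$ be the distribution of the median of three independent draws from $\lambda_k$. By Lemma 3.4(ii), this median is admissible, and its rejected set is the median of the three rejected sets. So passing to $\lambda'$ replaces each probability $p$ in (6) by $\varphi(p)=3p^2-2p^3$. Since $\varphi(p)+\varphi(1-p)=1$, the family $\lambda'$ also solves (6). Hence the support of $\lambda_k'$ lies in $\Lambda_k$. □

**Theorem 4.9.** If no agent has a 3-fork and the choice functions are given as tables, then one can find a stable matching, or decide that none exists, in polynomial time.

*Proof.* If (6) is infeasible, there is no stable matching. Otherwise, every fixed point satisfies $Z_k\in\Lambda_k$ for all $k$.

Regard $\{(Z,R_k(Z))\mid Z\in\Lambda_k\}$ as a Boolean relation on $2|E_k|$ variables. By Lemmas 3.4(ii) and 4.8, it is closed under coordinatewise majority. Such a relation is defined by the clauses of at most two literals that it satisfies [20], and these can be listed from the table. The equation $T(Z)=Z$ says that certain pairs of variables take opposite values. Thus the fixed points are the solutions of a 2SAT instance of polynomial size. □

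## 5 Lower Bounds

A *unit agent* has capacity one and no lower quota, and it chooses the best available edge in a total order. All its menus are admissible, so it has no forks.

### 5.1 Channels and Sealed Copies

A *channel* of length $L$ from an agent $k$ to an agent $k'$, possibly equal to $k$, is a path with edges $e_1,\dots,e_L$. Its inner vertices $w_1,\dots,w_{L-1}$ are new unit agents, and $w_s$ ranks $e_s$ first and $e_{s+1}$ last. The length is even exactly when $k$ and $k'$ are on the same side.

The agents $w_{L-1},w_{L-3},\dots$ are the *ports*. They lie on the side opposite to $k'$. A port may have one further edge, which it ranks second, and the other inner agents have none.

The channel is *on* in $X$ if the edges of $X$ at its inner agents are exactly $e_L,e_{L-2},\dots$. It is *off* if they are exactly $e_{L-1},e_{L-3},\dots$. Thus the ports hold their last choices when it is on, and their first choices when it is off.

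**Lemma 5.1.** (i) If a channel is on or off, then each $e_s\notin X$ with $s\geq2$ is dominated.

(ii) If a stable matching contains $e_L$, then the channel is on.

*Proof.* (i): The agent $w_{s-1}$ holds its first choice $e_{s-1}$.

(ii): Suppose that a port $w_s$ with $s\geq2$ holds $e_{s+1}$. Then $e_s$ is neither chosen nor dominated by $w_s$. Hence $w_{s-1}$ dominates it, which means that $w_{s-1}$ holds $e_{s-1}$. Repeat this argument, starting from $s=L-1$. □

Fix a profile $(S,\mathcal J,C)$ with a fork $W,F_1,\dots,F_r$. Put $F=F_1\cup\dots\cup F_r$ and $R_i=R(W\cup F_i)$, and let $B\subseteq W$. A *sealed copy* is an agent with this profile whose edges are attached as follows.

- The edges in $F\cup B$ are left for channels.
- Each edge in $W\setminus B$ leads to a new unit agent of degree one.
- Each edge in $S\setminus(W\cup F)$ leads to a new unit agent of degree two. Its first choice is its other edge, called a *cap*, which leads to a new unit agent of degree one.

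**Lemma 5.2.** (i) In every stable matching, a sealed copy holds an edge of $F$.

(ii) If all caps are chosen and the copy holds $C(W\cup F_i)$, then the copy satisfies condition 1 of Definition 4.1, and all its unchosen edges outside $F$ are dominated.

*Proof.* (i): A cap is the first choice of both its ends, so it is chosen. Hence the copy holds a member of $\mathcal J$ included in $W\cup F$. This member is not included in $W$.

(ii): Lemma 3.1(i) gives condition 1 and shows that the copy dominates the edges of $R_i$. The edges outside $W\cup F$ are dominated by their other ends. □

### 5.2 Failure of the Lattice Structure

**Theorem 5.3.** For every profile with a 2-fork, there is an instance, consisting of one agent with this profile and unit agents, that has stable matchings $X^1,X^2$ with the following property. No stable matching is at least as good as both of them for all agents in $J$. In particular, $X^1\wedge X^2$ is not stable.

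*Proof.* By Lemma 3.4(i), we may assume $F_i=\{a_i\}$ for $i=1,2$. Then $R_1\setminus R_2=\{b_1\}$ and $R_2\setminus R_1=\{b_2\}$ for some $b_1,b_2\in W$.

Place a sealed copy with $B=\{b_1,b_2\}$ in $I$. For each $i$, add a channel of length four from the copy to itself, with first edge $b_i$ and last edge $a_i$.

Let $X^i$ contain all caps, give $C(W+a_i)$ to the copy, turn channel $i$ on, and turn the other channel off. These requirements are compatible, and $X^i$ is stable by Lemmas 5.1(i) and 5.2(ii). Each port holds its first choice in $X^1$ or in $X^2$. By Lemma 5.2(i), however, some port holds its last choice in every stable matching. All ports lie in $J$, so the claim follows. □

### 5.3 NP-Completeness for Every 3-Fork

**Theorem 5.4.** Fix any profile with a 3-fork. Deciding whether a stable matching exists is NP-complete for instances in which every agent, on either side, has this profile or is a unit agent of degree at most three.

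*Proof.* Membership in NP is clear. We reduce from Monotone 3SAT, the NP-complete case of 3SAT in which the three literals of each clause are all positive or all negative [13, Problem LO2]. Let $m$ be the number of clauses.

Let $W,F_1,F_2,F_3$ be the fork, and write $\delta=\delta(W)$. Let $M$ be the median of $R_1,R_2,R_3$, and put $B_i=R_i\triangle M\subseteq W$. The sets $B_i$ are pairwise disjoint and satisfy $R_i\triangle R_j=B_i\cup B_j$ for $i\neq j$. Hence each has size $\delta$. Put $B=B_1\cup B_2\cup B_3$, and choose a bijection $\beta:F\to B$ with $\beta(F_i)=B_i$. For $a\in F_j$, we have

$$\begin{aligned}\beta(a)\in R_i&\iff i=j&&\text{if }\beta(a)\notin M,\\ \beta(a)\notin R_i&\iff i=j&&\text{if }\beta(a)\in M.\end{aligned}\tag{7}$$

*Construction.* For each clause, take two sealed copies, one in $I$ and one in $J$. For each of these copies $k$ and each $a\in F$, add a channel whose last edge is the edge $a$ of $k$.

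- If $\beta(a)\notin M$, its first edge is the edge $\beta(a)$ of $k$, and its length is $6m\delta$.
- If $\beta(a)\in M$, its first edge is the edge $\beta(a)$ of the other copy, and its length is $6m\delta+1$.

The *main* copy of a clause is the one in $I$ if the clause is positive, and the one in $J$ otherwise. The $\delta$ channels that end in the edges $F_i$ of the main copy *represent* the $i$-th literal of the clause.

Whenever two channels represent complementary literals, join a port of one to a port of the other by a new edge, called a *guard*. These two ports are on opposite sides. Each channel has $3m\delta$ ports and needs at most $3m\delta$ guards, so we can give each port at most one guard.

*From an assignment to a stable matching.* Given a satisfying assignment, select in each clause the position $i$ of a true literal. Let both copies of the clause hold $C(W\cup F_i)=F_i\cup(W\setminus R_i)$. Turn on its channels that end in $F_i$, and turn off its other channels. By (7) and the parities of the lengths, this agrees with the choices of the copies on all first and last edges. Choose all caps and no guards.

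Every unit agent holds at most one edge. By Lemmas 5.1(i) and 5.2(ii), it remains to check the guards. The two channels of a guard represent complementary literals, so at least one of them is off. Its port holds its first choice and dominates the guard.

*From a stable matching to an assignment.* By Lemmas 5.2(i) and 5.1(ii), each clause has a literal represented by a channel that is on. No two of these literals are complementary. Otherwise, both ends of the corresponding guard would hold their last choices, and the guard would be neither chosen nor dominated. Hence all these literals can be made true together. □

Theorems 4.9 and 5.4 yield the following classification.

**Corollary 5.5.** Let $\Gamma$ be a finite set of profiles that includes those of the unit agents of degree at most three. For instances whose profiles all belong to $\Gamma$, the existence of a stable matching is decidable in polynomial time if no member of $\Gamma$ has a 3-fork, and is NP-complete otherwise. ■

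By Example 3.8 with $r=3$, the problem is already NP-complete for laminar quotas, capacities at most two, lower quotas at most one, and degrees at most six.

### 5.4 An Exponential Lower Bound on Oracle Calls

Finally, we show that Theorem 4.7 fails when a single agent may have 2-forks, and that the tables in Theorem 4.9 cannot be replaced by oracles.

**Theorem 5.6.** For every integer $t\geq1$, there is a family of instances with two agents and $210t$ parallel edges that has the following properties.

1. The two g-matroids are the same throughout the family.
2. The first agent has no 3-fork, and the second has no 2-fork.
3. Every randomized algorithm that decides the existence of a stable matching on this family, with error probability at most $1/3$, makes at least $\frac16\exp(t/32)$ calls to the choice oracles in the worst case.

*Proof.* Partition $E$ into sets $P,A,B$ of sizes $170t,32t,8t$, and let

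$$\mathcal J_1=\{X: |X\cap P|\geq5t\},\qquad \mathcal J_2=\{X: |X\cap A|\geq4t,\ |X\cap B|\geq4t\}.$$

The choice functions have the form

$$C_1(Z)=(Z\cap P)\cup\bigl(Z\cap f(Z\cap P)\bigr),\qquad C_2(Z)=(Z\setminus P)\cup\bigl(Z\cap g(Z\setminus P)\bigr),$$

where $f:2^P\to2^{A\cup B}$ and $g:2^{A\cup B}\to2^P$. Call such a map *shrinking* if adding one element to the argument deletes at most one element from the value and adds none. If $f$ and $g$ are shrinking, then $C_1$ and $C_2$ satisfy (1).

Fix a total order on $E$. Let $Y[n]$ denote the first $n$ elements of $Y$, with $Y[n]=\emptyset$ for $n\leq0$ and $Y[n]=Y$ for $n\geq|Y|$.

*The null instance.* Let $f_0(V)=B[13t-|V|]$ and $g_0(V)=\emptyset$. Both maps are shrinking. The second agent rejects all of $P$, whereas the first needs $5t$ edges of $P$. Hence there is no stable matching.

*The planted instances.* Choose sets $P^*\subseteq P$, $A^*\subseteq A$, and $B^*\subseteq B$ of sizes $5t$, $4t$, and $4t$. For $V\subseteq P$, write $p=|V\setminus P^*|$ and $s=|V\cap P^*|$, and put

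$$Y_1=A^*[4t-p],\qquad Y_2=B[13t-p-\min\{s,t\}],\qquad Y_3=(B\setminus B^*)[5t-s].$$

Define

$$f(V)=Y_1\cup\bigl(Y_2\cap(B^*\cup Y_3)\bigr)\qquad(V\subseteq P),$$
$$g(V)=P^*\bigl[5t-|V\setminus(A^*\cup B^*)|\bigr]\qquad(V\subseteq A\cup B).$$

Clearly $g$ is shrinking. For $f$, adding an element to $V$ increases either $p$ or $s$ by one. Each $Y_l$ then loses at most one element and gains none. Moreover, only one of them can change.

- If $p<4t$ increases, then $Y_2$ remains $B$, so only $Y_1$ can change.
- If $p\geq4t$ increases, then $Y_1$ remains empty, so only $Y_2$ can change.
- If $s<t$ increases, then $Y_3$ remains $B\setminus B^*$, so only $Y_2$ can change.
- If $s\geq t$ increases, then only $Y_3$ can change.

Thus $f$ is shrinking. Since $f(P^*)=A^*\cup B^*$ and $g(A^*\cup B^*)=P^*$, the set $P^*\cup A^*\cup B^*$ is a stable matching. Indeed, both agents keep this set, the first dominates the other edges of $A\cup B$, and the second dominates the other edges of $P$.

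*Forks.* In a fork, the rejected sets are pairwise incomparable. The values of each of $f_0$, $g_0$, and $g$ form a chain. So the agents defined by these maps have no 2-fork.

For the first agent of a planted instance, let $F$ be a completion of an inadmissible menu $W$. Then $V=(W\cup F)\cap P$ has size $5t$, so that $s=5t-p$ and $Y_2=B$. Therefore

$$f(V)=A^*[4t-p]\cup B^*\cup(B\setminus B^*)[p].$$

Take three completions with parameters $p_1\leq p_2\leq p_3$. The second value of $f$ is between the other two, and the same holds for the rejected sets $(W\setminus P)\setminus f(V)$. Hence their three distances cannot be equal and positive, and there is no 3-fork.

*A single call.* Choose $P^*,A^*,B^*$ independently and uniformly at random. We use Hoeffding's inequality for sampling without replacement [15]. It states that the intersection size of a uniformly random $n$-subset with a fixed set exceeds its mean by at least $u$ with probability at most $\exp(-2u^2/n)$.

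Fix an admissible menu $Z$ of the first agent, and let $V=Z\cap P$. Then $|V|\geq5t$.

If $|V|\geq17t$, then $p\geq12t$ and $p+\min\{s,t\}\geq|V|-4t\geq13t$. Hence $f(V)=\emptyset=f_0(V)$.

If $|V|<17t$, then the mean of $s$ is at most $t/2$. So $s\leq t$ holds except with probability at most $\exp(-t/10)$. In that event, $p\geq4t$ and $Y_3=B\setminus B^*$, which gives $f(V)=B[13t-|V|]=f_0(V)$.

Next, fix an admissible menu $Z$ of the second agent. It includes sets $A'\subseteq A$ and $B'\subseteq B$, each of size $4t$. The means of $|A'\cap A^*|$ and $|B'\cap B^*|$ are $t/2$ and $2t$. Except with probability at most $2\exp(-t/32)$, neither exceeds its mean by $t/4$ or more. In that event, their sum is at most $3t$. Then $Z\setminus P$ has at least $5t$ elements outside $A^*\cup B^*$, and $g(Z\setminus P)=\emptyset$.

Thus any fixed call is answered differently from the null instance with probability at most $2\exp(-t/32)$.

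*Many calls.* Consider an algorithm making at most $q$ calls. Fix its random bits and run it on the null instance, which fixes the sequence of calls. Except with probability at most $2q\exp(-t/32)$, a random planted instance gives the same answers, and hence the same output.

The algorithm reports existence with probability at least $2/3$ on every planted instance, and with probability at most $1/3$ on the null instance. Averaging over its random bits, we obtain $2q\exp(-t/32)\geq1/3$. □

The parallel edges can be removed. Replace each edge of $P$ by a channel of length three from the second agent to the first, and each edge of $A\cup B$ by such a channel in the opposite direction. By Lemma 5.1(i), every planted instance still has a stable matching. By Lemma 5.1(ii), the null instance still has none. The choice oracles of the two agents are unchanged, so the same bound holds.
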